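# The Price of Hindsight in Tree Speculative Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Pruning a draft tree after its tokens have been sampled can bias speculative decoding. Current systems avoid this by restricting what the pruner sees, by drafting deterministically, or by sharing sampling noise with the target. We determine what the freedom to prune costs. Call a decoder *$\ell$-safe* if, without being told the pruning rule, it is lossless under every rule that decides on each layer after seeing $\ell$ further layers. Suppose that the pairs of draft and target next-token distributions are i.i.d. across prefixes with a fixed, finitely supported law, and that the draft does not determine the target. For $B$ drafted nodes per call and every $\ell$, we find the optimal number of tokens per call up to $o(\log B)$, as the value of an explicit information-theoretic program. The upper bound allows arbitrary memory and computation, and a new decoder attains it. Hindsight of $o(\log B)$ layers is free to first order. For large $B$ and drafts whose token probabilities have relative error of order $\varepsilon$, more hindsight lowers the speed from order $\log B/\varepsilon^2$, through order $\log^2 B/(\ell\varepsilon^2)$, to order $\log B/\varepsilon$. If each cycle must also be lossless by itself, unlimited hindsight removes the entire first-order benefit of sampling.

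## 1 Introduction

A language model ordinarily needs one forward pass per token. Speculative decoding obtains several tokens from one pass by checking the proposals of a cheaper draft model, and it leaves the output law unchanged (Leviathan et al., 2023; Chen et al., 2023). Dynamic-tree methods draft many continuations and then prune them (Li et al., 2024).

Pruning, however, interacts badly with sampling. A rule that inspects sampled tokens changes the law of those it keeps. Solvo (Anonymous, 2027) therefore allocates every slot before filling it, and DSpark (Cheng et al., 2026) forbids its scheduler to look ahead. Such restrictions can exclude the best scheduling decision (Liu et al., 2026).

One may instead change the verifier so that pruning cannot hurt. DICE (Zeng & Zanette, 2026) fixes the target's sampling noise in advance, after which any tree is admissible. This raises a basic question about allocate-then-sample: does early commitment only simplify the proof of losslessness, or is it necessary for speed?

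We answer this question for decoders that are not told the pruning rule, in the i.i.d. finite-support model above. A rule's *hindsight* $\ell$ is the number of later layers it sees before deciding on a layer. Three constants $D\le F\le C$ govern the extremes. For a calibrated drafter, $D$ is its KL divergence from the target and $C$ is its cross-entropy. The constant $F$ is the least entropy a target token can have once sampling noise is revealed. Up to $o(\log B)$, the optimal numbers of tokens per call are as follows.

| Hindsight | All $\ell$-safe decoders | Each cycle lossless by itself |
|---|---|---|
| $\ell=o(\log B)$ | $\log B/D$ | $\log B/D$ |
| any finite $\ell$ | program (1) below | $\max\{\log B/C,\ (\log B-\ell(C-D))/D\}$ |
| $\ell=\infty$ | $\log B/F$ | $\log B/C$ |

Within this model, our contributions are:

- **A necessary condition for safe pruning.** Whatever the pruner sees before deciding on a node must act as noise independent of the target distribution at that node.
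- **The optimal first-order speed for every hindsight.** We prove matching upper and lower bounds. The optimal decoder reveals part of the sampling noise at once and delays the rest by $\ell$ layers.
- **An unbounded separation.** The ratio $F/D$ can be arbitrarily large. We also give a speed limit valid at every budget, and solve a binary model in closed form.

## 2 Preliminaries

### 2.1 Pruning with hindsight

The vocabulary has $V$ tokens. Every string $u$ has a draft *row* $q_u$ and a target row $p_u$, its two next-token distributions. Write $P(u)$ for the target probability of the prefix $u$. A tree is a prefix-closed set of strings containing the empty root, and $U_{\le k}$ is its part of depth at most $k$. Logarithms are natural.

A cycle that begins with output $w$ has four steps.

1. The decoder drafts a tree $U$ with $|U|\le B$.
2. A pruning rule retains a tree $T\subseteq U$, possibly the root alone.
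3. One target call reveals $p_{wu}$ for all $u\in T$.
4. The decoder emits a string outside $T$ whose proper prefixes all lie in $T$.

The decoder knows the whole draft model and learns target rows only through step 3. It may randomize, keep state across cycles, and compute without limit. It sees $U$ and $T$ but is not told the rule. Any pruning that it performs itself belongs to step 1. The *record* consists of the drafted trees and emitted strings of earlier cycles.

**Definition 2.1 (Hindsight and safety).** A rule has *hindsight* $\ell\in\{0,1,\dots,\infty\}$ if, for every $k$, the tree $T_{\le k}$ is a function of the draft model, the record, and $U_{\le k+\ell}$. A decoder is *$\ell$-safe* if its output has law $P$ for every pair of models and every such rule. It is also *renewing* if, in all these cases, the remaining output is a target continuation conditionally on the record at the start of any cycle.

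Hindsight $0$ already lets a token's identity decide its own retention. Decoders that use fresh randomness and are proved lossless one cycle at a time are renewing.

### 2.2 Speed and seeds

To measure speed, let the pairs $(q_u,p_u)$ be i.i.d. with a finitely supported law $\nu$. Let $R_M$ be the number of cycles needed to emit $M$ tokens. The *speed* is $\limsup_M M/\mathbb E R_M$. Let $S(B,\ell)$ be its supremum over $\ell$-safe decoders and rules of hindsight $\ell$. Let $S^\circ(B,\ell)$ be the same supremum for renewing decoders.

Draw $(q,p)\sim\nu$ and $Y\sim p$, and call the joint law $\mu$. With $\bar p=\mathbb E[p\mid q]$, put

$$D=I(p;Y\mid q)=\mathbb E\,\mathrm{KL}(p\|\bar p),\qquad C=H(Y\mid q),\qquad \varepsilon=\mathbb E\,\mathrm{TV}(p,\bar p).$$

A calibrated drafter has $\bar p=q$. We assume $D>0$ throughout.

**Definition 2.2 (Seed).** A *seed* is a finite random variable $Z$, jointly distributed with $(q,p,Y)$, that determines $q$ and is independent of $p$ given $q$. Its two *prices* are

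$$a(Z)=I(p;Y\mid Z),\qquad h(Z)=H(Y\mid Z).$$

A seed is sampling noise that can be drawn before the target row is known. Since $a(Z)=I(p;Y,Z\mid q)$, we have $D\le a\le h\le C$. The *trivial* seed $Z=q$ has prices $(D,C)$. Define $F=\min_Z h(Z)$.

Let $N(b,\ell)$ be the largest $n$ for which there are seeds $Z^1,\dots,Z^n$ whose prices satisfy

$$\sum_{i\le m-\ell}a_i+\sum_{m-\ell<i\le m}h_i\le b\qquad\text{for all }m\le n, \tag{1}$$

where indices start at $1$. Allowing only trivial seeds gives

$$N^\circ(b,\ell)=\Big\lfloor\max\Big\{\frac bC,\ \frac{b-\ell(C-D)}{D}\Big\}\Big\rfloor,\qquad N^\circ(b,\infty)=\Big\lfloor\frac bC\Big\rfloor .$$

## 3 Method

Our decoder, *seed-then-thin*, uses two kinds of randomness. Seeds persist across cycles and may be shown to the pruner. Coins are fresh in each cycle and affect the drafted tree only after a delay of $\ell$ layers.

### 3.1 Seed-then-thin construction

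For large $B$, set

$$\Delta=(\log B)^{2/3},\qquad b=\log B-6\Delta,\qquad n=N(b,\ell),\qquad \rho=n^{-2}.$$

Fix seeds satisfying (1), and write $a_{\le k}$ and $h_{\le k}$ for the partial sums of their prices. The renewing version uses $N^\circ$ and trivial seeds.

**Persistent seeds.** For each string $u$, put $i=1+(|u|\bmod n)$ and independently draw $z_u$ from the law of $Z^i$ given $q=q_u$. Define the seeded rows

$$\hat p_u=\mathrm{law}(Y\mid p=p_u,\,Z^i=z_u),\qquad \hat q_u=\mathrm{law}(Y\mid Z^i=z_u).$$

If $(q_u,p_u)$ is outside the support of $\nu$, set $\hat p_u=p_u$. If $q_u$ itself has probability zero, also set $\hat q_u=q_u$. In all cases $\mathbb E\hat p_u=p_u$, and $\hat q_u$ needs no target call.

Tokens are produced in blocks of $n$. We describe the first cycle of a block, writing nodes relative to its start and $\hat P,\hat Q$ for products of seeded probabilities along paths. If this cycle falls short, root-only cycles finish the block by sampling from $\hat p$.

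**Delayed thinning.** A node $v$ is *regular* if $|\log\hat Q(v')+h_{\le|v'|}|\le\Delta$ for every prefix $v'$ of $v$, including $v$. Set

$$\pi(\emptyset)=1,\qquad \pi(ut)=\min\{\pi(u),\ e^{a_{\le|ut|}+3\Delta}\,\hat Q(ut)\}.$$

Each regular node $ut$ gets an independent coin $\xi_{ut}\in\{0,1\}$ of mean $\pi(ut)/\pi(u)$. A node *survives* if all coins on its path equal $1$. Let

$$U^*=\{v:\ |v|<n,\ v\text{ is regular, and its prefix of length }(|v|-\ell)_+\text{ survives}\}.$$

The drafted tree $U$ is $U^*$, cut before the first layer that would bring its size above $B$.

**Verification.** Call $v$ *light* if $\hat P(v)\le e^{a_{\le|v|}+2\Delta}\hat Q(v)$. Give the root mass $1-\rho$ and mark it *active*. Visit the active nodes $u\in T$ of depth at most $n-2$ in breadth-first order. Move the mass of $u$ to its $V$ children in proportion to $\hat p_u$, and then treat each child $v$ in turn:

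- If $v$ is regular and light, and the total mass is at most $1-e^{-\Delta}$, multiply the mass of $v$ by $\xi_v\pi(u)/\pi(v)$. Mark $v$ active if $\xi_v=1$.
- Otherwise *freeze* $v$, so that its mass never changes again.

Finally, draw a string with probability equal to its mass, and use the empty string with the leftover probability. Extend it by sampling from $\hat p$ until it is outside $T$, and emit it.

### 3.2 Discussion

**Why there are two prices.** Layer $m$ must list all plausible values of its last $\ell$ tokens, because their coins are still hidden. Each such position multiplies the width by about $e^{h_i}$. Earlier positions have been thinned and contribute only $e^{a_i}$. Thus (1) says that every layer fits the budget.

**Why seeds vary with depth.** Revealing more noise lowers $h_i$ but can raise $a_i$, which all deeper layers must pay. Early positions have spare width and reveal little. The last positions reveal the most.

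## 4 Theoretical Guarantees

### 4.1 Losslessness

**Theorem 4.1 (Safety).** Seed-then-thin is $\ell$-safe. With trivial seeds it is also renewing.

This theorem holds for arbitrary models, whether or not they follow $\nu$. So does the next lemma, which constrains every safe decoder. Write $x\preceq\mathbf Y$ if the whole output begins with $x$.

**Lemma 4.2 (What the pruner sees is a seed).** Fix an $\ell$-safe decoder, a rule of hindsight $\ell$, and a pair of models. Let $\mathcal A$ be the event that a specified record occurs, ending at output $w$, and that the next drafted tree has a specified value of $U_{\le k+\ell}$. Let $|u|=k$.

1. The probability $\Pr(\mathcal A,\ wu\preceq\mathbf Y)$ does not depend on the row $p_{wu}$.
2. If the decoder is renewing and $k\ge1$, then $\Pr(\mathcal A,\ wut\preceq\mathbf Y)=\Pr(\mathcal A,\ wu\preceq\mathbf Y)\,p_{wu}(t)$ for every token $t$.

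### 4.2 Optimal speed

**Theorem 4.3 (The price of hindsight).** In the i.i.d. model, fix $\nu$ with finite support and $D>0$. As $B\to\infty$, uniformly in $\ell\in\{0,1,\dots,\infty\}$,

$$S(B,\ell)=N(\log B,\ell)+o(\log B),\qquad S^\circ(B,\ell)=N^\circ(\log B,\ell)+o(\log B).$$

Seed-then-thin attains both values when the rule keeps the whole tree. A decoder that is required to be lossless only when nothing is pruned still has speed at most $\log B/D+o(\log B)$.

**Corollary 4.4.** Under the same assumptions,

$$S(B,0)\sim\frac{\log B}{D},\qquad S(B,\infty)\sim\frac{\log B}{F},\qquad S^\circ(B,\infty)\sim\frac{\log B}{C}.$$

Moreover $F\ge\varepsilon/\sqrt2$. If $F>D$, then $S(B,\ell)\sim\log B/D$ if and only if $\ell=o(\log B)$.

To match the speed that hindsight $0$ permits with $B$ nodes, an $\infty$-safe decoder therefore needs $B^{F/D+o(1)}$ nodes. The obstruction is also present at finite budgets.

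**Theorem 4.5 (Every budget).** In the same model, for all $B\ge1$ and $\ell\ge1$,

$$S(B,\ell)\le\max\Big\{\frac{2\log(BV)}{\varepsilon},\ \frac{4\log^2(BV)}{\ell\,\varepsilon^2}\Big\}. \tag{2}$$

Suppose also that $|p(t)-\bar p(t)|\le\kappa\,\bar p(t)$ always holds, where $\kappa\le\min\{1/2,K\varepsilon\}$. Then for all sufficiently large $B$, depending on $\nu$, and all $\ell\ge1$,

$$S(B,\ell)=\Theta\Big(\frac{\log B}{\varepsilon^2}\,\min\Big\{1,\max\Big\{\varepsilon,\frac{\log B}{\ell}\Big\}\Big\}\Big), \tag{3}$$

with constants depending only on $K$.

The proofs are in Appendices A and B.

### 4.3 Connection to Solvo and DICE

DICE is $\infty$-safe. In our model, no choice of its scores, tree, or shared noise can therefore beat $\log B/F$ to first order. Verifiers proved lossless cycle by cycle, as Solvo's is, face a stricter limit. Any renewing modification that tolerates arbitrary pruning is held to $\log B/C$. A deterministic tree already attains that value, since $U^*$ is deterministic when the seeds are trivial and $\ell=\infty$.

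Early commitment is thus necessary for optimal speed when $F>D$ and the rule is unknown to the decoder. It need not precede sampling, however. A token's own identity and its next $o(\log B)$ layers can all be inspected at no first-order cost.

## 5 A Solvable Example

Take two tokens and a uniform draft. Let the target give the first token probability $(1+\beta)/2$ or $(1-\beta)/2$, with equal chances. Define

$$\varphi(x)=\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}.$$

**Proposition 5.1.** In this model $D=\varphi(\beta)$, $F=\beta\log2$ and $C=\log2$. Let $B\to\infty$ with $\ell/\log_2B\to\lambda\in(0,\infty)$, and then let $\beta\to0$. Then

$$\frac{S(B,\ell)}{S(B,0)}\longrightarrow\begin{cases}1-\lambda/2,&\lambda\le1,\\ 1/(2\lambda),&\lambda\ge1,\end{cases}\qquad\quad \frac{S^\circ(B,\ell)}{S(B,0)}\longrightarrow(1-\lambda)_+,$$

where the inner limit may be taken as a lim sup or a lim inf.

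Here $F/D\sim2\log2/\beta$ is unbounded. A hindsight of $\log_2B$ layers is a vanishing fraction of the optimal tree's depth as $\beta\to0$. It nevertheless costs every safe decoder half of the optimal speed, and it costs renewing decoders almost all of it.

## 6 Related Work

**Sampling in adaptive trees.** RheoSampling protects sampled tokens with proxy scores (Hu et al., 2026). Solvo and TreeSpark admit slots before filling them (Anonymous, 2027; Zhou et al., 2026). DSpark exhibits a retrospective scheduler that biases standard rejection sampling (Cheng et al., 2026). These works give sufficient conditions or counterexamples for particular verifiers, whereas Lemma 4.2 constrains all safe ones. Our safety proof adapts Solvo's martingale argument and the target completion of Sun et al. (2025). The reweighted coins are the classical Russian roulette of Monte Carlo simulation.

**Speed limits.** Pankratov & Alistarh (2025) obtain an entropy rate for deterministic trees with i.i.d. rows. Pan (2026) obtains a cross-entropy rate for priority trees and for sampled lists verified token by token, including on dependent text. Shared-noise decoding was studied by Daliri et al. (2025). Kobus & Gündüz (2025) connect it to channel simulation and bound the speed of token-level schemes by an acceptance entropy. None of these rates is a limit on all decoders that tolerate a given class of pruning rules.

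**Channel simulation.** Our endpoint constants are known quantities. The constant $D$ is the reverse Shannon rate (Bennett et al., 2002), and $F-D$ is the excess functional information of Li & El Gamal (2018), conditioned on $q$. The price pairs correspond to a slice of their extended Gray–Wyner region (Li & El Gamal, 2017). To our knowledge, their derivation from pruning safety and the program (1) are new. Our converse uses the change-of-measure method of Tyagi & Watanabe (2020).

## 7 Conclusion

For i.i.d. rows with finite support, we determined the first-order speed of speculative decoding that must remain lossless under every pruner of a given hindsight. Randomness that the pruner sees too early can serve only as a seed, and the two prices of a seed determine the optimum. Short hindsight is free, while unlimited hindsight can cost an arbitrarily large factor.

## A Seeds and the Program

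Every price lies in $[D,C]$, so $\lfloor b/C\rfloor\le N^\circ\le N\le b/D$. Deleting the first $j$ seeds of a feasible sequence lowers each remaining sum in (1) by at least $jD$. Hence, for $x\ge0$,

$$N(b+x,\ell)\le N(b,\ell)+x/D+1, \tag{4}$$

and likewise for $N^\circ$.

Consider any finite variables $(q',p',Y',Z')$ such that $(q',p',Y')$ lies in the support of $\mu$ and $Z'$ determines $q'$. Define their *defect* by

$$\delta=\mathrm{KL}\big(\mathrm{law}(q',p',Y')\,\|\,\mu\big)+\mathbb E\,\mathrm{KL}\big(\mathrm{law}(p'\mid Z')\,\|\,\nu(\cdot\mid q')\big).$$

Define $\delta^\circ$ by replacing the second term with $\mathbb E\,\mathrm{KL}(\mathrm{law}(p',Y'\mid Z')\,\|\,\mu(\cdot\mid q'))$.

**Lemma A.1 (Stability).** The price pairs of seeds form a compact convex set. For every $\eta>0$ there is $L=L(\nu,\eta)$ such that any variables as above admit a seed with

$$a\le I(p';Y'\mid Z')+\eta+L\delta,\qquad h\le H(Y'\mid Z')+\eta+L\delta.$$

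With $\delta^\circ$ in place of $\delta$, the trivial seed satisfies these inequalities.

*Proof.* Let $\Theta$ be the compact set of laws on the support of $\mu$ under which $q$ is constant. Conditioning on $Z'$ describes a finite mixture of members of $\Theta$. Average the continuous map

$$\theta\mapsto\big(\theta,\ \mathrm{KL}(\theta_p\|\nu(\cdot\mid q)),\ I_\theta(p;Y),\ H_\theta(Y)\big)$$

over this mixture. The possible averages form the convex hull of a compact subset of a Euclidean space, which is compact. The defect is continuous on this hull. It vanishes exactly on the slice whose first two entries are $(\mu,0)$, and that slice describes the seeds. This proves the first claim.

By compactness, there is $\delta_0>0$ such that every point of defect at most $\delta_0$ is within $\eta$ of the slice. All prices are at most $\log V$, so $L=\log V/\delta_0$ covers the other points. The same argument applies to $\delta^\circ$, whose zeros all have prices $(D,C)$. ∎

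**Lemma A.2 (Product of prices).** Every seed satisfies $\varepsilon^2\le2ah$.

*Proof.* Let $d(y,z)$ be the total variation distance between $\mathrm{law}(p\mid y,z)$ and $\nu(\cdot\mid q)$. Compare the law of $(Z,p,Y)$ with the law in which $p$ and $Y$ are made independent given $Z$. Their distance is $\mathbb E\,d(Y,Z)$, and their $(q,p,Y)$-marginals are at distance $\varepsilon$. Hence $\varepsilon\le\mathbb E\,d$.

Let $y_z$ be the most likely token given $Z=z$. We have

$$\sum_y\Pr(y\mid z)\,\big[\mathrm{law}(p\mid y,z)-\nu(\cdot\mid q)\big]=0,$$

so the contribution of $y_z$ to $\mathbb E[d\mid z]$ is at most that of all other tokens together. By Cauchy–Schwarz,

$$\varepsilon\le2\,\mathbb E[d\,\mathbf 1\{Y\ne y_Z\}]\le2\sqrt{\Pr(Y\ne y_Z)\,\mathbb E\,d^2}.$$

Pinsker's inequality gives $\mathbb E\,d^2\le a/2$. Every law $r$ has $1-\max r\le-\log\max r\le H(r)$, so $\Pr(Y\ne y_Z)\le h$. ∎

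## B Proofs of the Theoretical Guarantees

### B.1 Proof of Theorem 4.1

Fix the models, the rule, all seeds, and all earlier cycles.

**Masses are valid.** On activation, a node $v$ has mass $(1-\rho)\hat P(v)/\pi(v)$. If its coin has mean $1$, the coin step changes nothing. Otherwise $\pi(v)=e^{a_{\le|v|}+3\Delta}\hat Q(v)$, and lightness bounds the new mass by $e^{-\Delta}$. The test on the total therefore keeps it at most $1$. Every non-root string with mass has its parent in $T$, so the output is legal.

**One-step preservation.** Let $\hat P_v(x)$ be the probability that completing $v$ with the seeded target gives a sequence beginning with $x$. For the current masses $m(v)$, put

$$M(x)=\sum_vm(v)\hat P_v(x)+\Big(1-\sum_vm(v)\Big)\hat P(x).$$

Initially $M(x)=\hat P(x)$, and moving mass to children leaves it unchanged.

The tree $U_{\le k+\ell}$ depends only on coins of depth at most $k$, and hence so does $T_{\le k}$. Reveal the coins in breadth-first order. Whether a coin $\xi_v$ is used, and the mass it multiplies, are then determined by earlier coins. Its multiplier has conditional mean $1$. Thus $M(x)$ is a martingale, and the completed output of the cycle has law $\hat P$.

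**Repeated cycles.** Root-only cycles have the same property. Using absolute strings, if $w_j$ is the output after $j$ cycles, then $\hat P_{w_j}(x)$ is a martingale given the seeds. At $j=|x|$ it equals $\mathbf 1\{x\preceq\mathbf Y\}$. So the output has law $\hat P$ given the seeds. The seeds along a path are independent, which gives $\mathbb E\hat P(x)=P(x)$. With trivial seeds $\hat P=P$, and starting the argument at any cycle shows that the decoder is renewing. ∎

### B.2 Proof of Lemma 4.2

Each earlier cycle ended outside its retained tree. Therefore **no row at or below $w$ has been queried when the next tree is drafted**. This settles $k=0$.

Let $k\ge1$, and call the given rule $\sigma$. Define a rule $\sigma'$ that agrees with $\sigma$ unless $\mathcal A$ occurs. On $\mathcal A$, it keeps only $T_{\le k-1}$ in the current cycle and only the root in all later cycles. It has hindsight $\ell$, because $\mathcal A$ is visible when layer $k$ is decided.

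Run both rules with the same decoder randomness. The runs coincide outside $\mathcal A$, and both outputs have law $P$. Subtracting gives

$$\Pr\nolimits_\sigma(\mathcal A,\ x\preceq\mathbf Y)=\Pr\nolimits_{\sigma'}(\mathcal A,\ x\preceq\mathbf Y)\qquad\text{for every }x.$$

Under $\sigma'$ and on $\mathcal A$, the first $k$ tokens after $w$ are emitted before any row at depth $k$ below $w$ is queried. This proves part 1.

Under $\sigma'$ the truncated cycle emits at most $k$ tokens, and the next record determines $\mathcal A$. Given that record, a renewing decoder continues with the target law. This proves part 2. ∎

### B.3 Proof of Theorem 4.3: Achievability

Let the rule keep everything. Note that $n=\Theta(\log B)$, uniformly in $\ell$. We bound the probability that the first cycle of a block emits fewer than $n$ tokens.

**Budget.** Let $v$ be regular of depth $m$, and let $v'$ be its prefix of length $k=(m-\ell)_+$. Regularity and (1) give

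$$\Pr(v\in U^*)=\pi(v')\le e^{a_{\le k}+3\Delta}\hat Q(v')\le e^{a_{\le k}+h_{\le m}-h_{\le k}+5\Delta}\hat Q(v)\le Be^{-\Delta}\hat Q(v).$$

Summing over nodes and applying Markov's inequality gives $\Pr(|U^*|>B)\le ne^{-\Delta}$.

**Total mass.** Consider an *ideal* verification that uses the same coins, treats every node as retained, and omits the test on the total. Its total mass is a martingale starting at $1-\rho$. A coin step on mass $m$ has conditional variance at most $me^{-\Delta}$. The expected mass of $v$ before its step is at most $\hat P(v)$. The total variance is therefore at most $ne^{-\Delta}$. By Kolmogorov's maximal inequality, the total ever exceeds $1-\rho/2$ with probability at most $4ne^{-\Delta}/\rho^2$.

Suppose neither exceptional event occurs. Active nodes are regular and survive, so they lie in $T=U^*$. Also $e^{-\Delta}\le\rho/2$ for large $B$. The real and ideal verifications then agree. The cycle emits $n$ tokens unless the final draw selects the leftover or a frozen node. The leftover has overall probability $\rho$, because the real total mass is also a martingale.

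**Frozen mass.** The expected frozen mass of the ideal verification is at most the $\hat P$-probability that a path of length $n-1$ has a prefix that is not regular or not light.

Now average over models and seeds. The probability that the block starts at $w$ involves only rows and seeds strictly above $w$, so those at and below $w$ keep their original law. Along a $\hat P$-path the tuples $(q,p,z,Y)$ are thus independent, and the $i$th has the law of $(q,p,Z^i,Y)$.

The nonnegative variables $-\log\hat q(Y_i)$ and $-\log\hat p(Y_i)$ have means $h_i$ and $h_i-a_i$. Each such variable $X$ has $\mathbb Ee^{X/2}\le\sqrt V$. By Bernstein's inequality and a union bound, all partial sums of both sequences are within $\Delta$ of their means, except with probability $e^{-\Omega(n^{1/3})}$. In that case every prefix is regular and light.

The failure probability is therefore $O(n^{-2})$, and a block takes $1+O(1/n)$ cycles in expectation. By (4), the speed is at least $n-O(1)\ge N(\log B,\ell)-O(\Delta)$. The renewing case is identical. ∎

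### B.4 Proof of Theorem 4.3: Converse

Fix an $\ell$-safe decoder, a rule of hindsight $\ell$, and integers $s\ge0$ and $n\ge1$. Let $W$ be the first $s$ output tokens. Let $Y_i$ be token $s+i$, and let $(q_i,p_i)$ be the rows at $WY_{<i}$. By losslessness, the triples $(q_i,p_i,Y_i)$ are i.i.d. with law $\mu$.

Let $E_{s,n}$ be the event that a cycle starts at $W$ and that its drafted tree $U$ contains $Y_{\le n}$. Assume this event has probability $e^{-\Lambda}>0$. Write $\mathbb P'$ for the law conditioned on a cycle starting at $W$, and $\tilde{\mathbb P}$ for the law conditioned on $E_{s,n}$. The divergence of $\tilde{\mathbb P}$ from either $\mathbb P'$ or the original law is at most $\Lambda$. In Steps 1 and 2, all expectations and information quantities refer to $\tilde{\mathbb P}$.

**Step 1: approximate seeds.** Define

$$Z_i=(W,\ U_{\le i-1+\ell},\ Y_{<i},\ q_{\le i},\ p_{<i}).$$

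Apply Lemma 4.2(1) with $k=i-1$, sum over records, and integrate over the independent rows. This shows that under $\mathbb P'$ the law of $p_i$ given $Z_i$ is $\nu(\cdot\mid q_i)$. Since $Z_{i+1}$ determines $(Z_i,p_i,Y_i)$, the chain rule gives

$$\sum_{i\le n}\mathbb E\,\mathrm{KL}\big(\tilde{\mathbb P}_{p_i\mid Z_i}\,\|\,\nu(\cdot\mid q_i)\big)\le\Lambda.$$

Divergence from a product law is at least the sum of the marginal divergences, so also $\sum_i\mathrm{KL}(\tilde{\mathbb P}_{q_ip_iY_i}\|\mu)\le\Lambda$. The defects $\delta_i$ of $(q_i,p_i,Y_i,Z_i)$ therefore sum to at most $2\Lambda$.

For a renewing decoder and $i\ge2$, Lemma 4.2(2) shows that $(p_i,Y_i)$ has law $\mu(\cdot\mid q_i)$ given $Z_i$ under $\mathbb P'$. The same argument then gives $\sum_{i\ge2}\delta_i^\circ\le2\Lambda$.

**Step 2: one constraint for each layer.** Fix $m\le n$ and put $k=(m-\ell)_+$. Since $Y_{\le m}\in U_{\le m}$,

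$$\log B\ge H(Y_{\le k}\mid U_{\le m})+\sum_{k<i\le m}H(Y_i\mid Y_{<i},U_{\le m}).$$

For $i>k$ we have $m\le i-1+\ell$, so the $i$th summand is at least $H(Y_i\mid Z_i)$.

For the first term, let $\mathbf p$ collect the target rows at the nodes $Wu$ with $|u|<n$. Let $G$ consist of $W$, $U$, and the draft rows at those nodes. None of these target rows has been queried when $U$ is drafted. Under $\mathbb P'$, their law given $G$ is therefore the product $\nu_G=\bigotimes_u\nu(\cdot\mid q_{Wu})$. Hence

$$\begin{aligned}
H(Y_{\le k}\mid U_{\le m})&\ge I(\mathbf p;Y_{\le k}\mid G)\\
&=\mathbb E\,\mathrm{KL}(\tilde{\mathbb P}_{\mathbf p\mid G,Y_{\le k}}\|\nu_G)-\mathbb E\,\mathrm{KL}(\tilde{\mathbb P}_{\mathbf p\mid G}\|\nu_G)\\
&\ge\sum_{i\le k}\mathbb E\,\mathrm{KL}\big(\tilde{\mathbb P}_{p_i\mid G,Y_{\le k},p_{<i}}\|\nu(\cdot\mid q_i)\big)-\Lambda\\
&\ge\sum_{i\le k}\mathbb E\,\mathrm{KL}\big(\tilde{\mathbb P}_{p_i\mid Y_i,Z_i}\|\nu(\cdot\mid q_i)\big)-\Lambda\\
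&\ge\sum_{i\le k}I(p_i;Y_i\mid Z_i)-\Lambda .
\end{aligned}$$

The third line keeps only the rows on the path and applies the chain rule. The fourth uses convexity, since $(Y_i,Z_i)$ is a function of $(G,Y_{\le k},p_{<i})$. Thus, for every $m\le n$,

$$\sum_{i\le m-\ell}I(p_i;Y_i\mid Z_i)+\sum_{m-\ell<i\le m}H(Y_i\mid Z_i)\le\log B+\Lambda. \tag{5}$$

**Step 3: long cycles are exponentially rare.** Fix $\gamma\in(0,1/2)$. Apply Lemma A.1 with $\eta=\gamma D$ at each position. In the renewing case, use the trivial seed at position $1$ at an extra cost of at most $\log V$. Write $N_B$ for $N(\log B,\ell)$, or for $N^\circ(\log B,\ell)$ in the renewing case. Then (5) and (4) give

$$n\le N_B+1+\gamma n+\frac{\log V+(2L+1)\Lambda}{D}.$$

Set $n_0=\lceil(N_B+1+D^{-1}\log V)/(1-2\gamma)\rceil$ and $c=\gamma D/(2L+1)$. It follows that $\Pr(E_{s,n})\le e^{-cn}$ for all $s$ and all $n\ge n_0$.

**Step 4: counting cycles.** A cycle that starts after $s$ tokens emits at most $n_0+\sum_{n\ge n_0}\mathbf 1_{E_{s,n}}$ tokens. Summing over $s<M$ gives

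$$M\le n_0\,\mathbb ER_M+M\sum_{n\ge n_0}e^{-cn}.$$

As $B\to\infty$ we have $n_0\to\infty$ uniformly in $\ell$, while $c$ stays fixed. The speed is therefore at most $(1+o(1))N_B/(1-2\gamma)$. Let $\gamma\to0$.

For the last claim of the theorem, repeat the proof with $\ell=0$ and $Z_i=q_i$. Each defect is then at most $2\,\mathrm{KL}(\tilde{\mathbb P}_{q_ip_iY_i}\|\mu)$, so Lemma 4.2 is not needed. ∎

### B.5 Proof of Corollary 4.4

Program (1) gives $N(b,0)=\lfloor b/D\rfloor$ and $N(b,\infty)=\lfloor b/F\rfloor$. For finite $\ell$, its constraint at $m=n$ gives

$$N^\circ(b,\ell)\le N(b,\ell)\le\max\Big\{\frac bF,\ \frac{b-\ell(F-D)}D\Big\}.$$

These bounds yield the threshold. Lemma A.2 and $a\le h$ give $F\ge\varepsilon/\sqrt2$. ∎

### B.6 Proof of Theorem 4.5

Index tokens by absolute position $i\le M$. Suppose token $i$ follows $wu$ and is emitted by the cycle that starts at $w$ with drafted tree $U$. Put $Z_i=(w,u,U_{\le|u|+\ell},q_i)$.

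Given $wu\preceq\mathbf Y$, token $i$ belongs to that cycle exactly when $u\in T$. This is determined by the draft model, the record, and $U_{\le|u|+\ell}$. Lemma 4.2(1), summed over records, therefore shows that $Z_i$ is a seed. Let $(a_i,h_i)$ be its prices.

**Entropy prices.** Split each cycle into windows of $\ell$ tokens, the last possibly shorter. At most $R_M+M/\ell$ windows meet the first $M$ tokens. For a window starting at node $u_0$, consider the minimal strings $v$ such that $|v|=\ell$ or $u_0v\notin U$. There are at most $BV$ of them, and the window is a prefix of one.

Predict each token by its conditional probability under the uniform law on these strings. This predictor is a function of $Z_i$, and its total log loss on the window is at most $\log(BV)$. Hence

$$\sum_ih_i\le(\mathbb ER_M+M/\ell)\log(BV).$$

**Information prices.** Let $g_i(x,y,z)=\Pr(p_i=x\mid Y_i=y,Z_i=z)/\nu(x\mid q)$, where $q$ is read from $z$, and set $g_i=1$ where this is undefined. Then $a_i=\mathbb E\log g_i(p_i,Y_i,Z_i)$.

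For a cycle with start $w$ and tree $U$, and a string $v$ whose parent is in $U$, let $g(v)$ be the product of the factors $g_i$ evaluated along $v$ at positions up to $M$. Given $w$, $U$ and the draft model, the rows along $v$ are independent with laws $\nu(\cdot\mid q)$. So $g(v)$ has conditional mean $1$. The emitted string is one of at most $BV$ such strings, and Jensen's inequality bounds its expected $\log g$ by $\log\mathbb E\sum_vg(v)\le\log(BV)$. Summing over cycle starts gives

$$\sum_ia_i\le\mathbb ER_M\log(BV).$$

Lemma A.2 and Cauchy–Schwarz give $M^2\varepsilon^2\le2\sum_ia_i\sum_ih_i$. With $x=M/\mathbb ER_M$, this yields $x^2\varepsilon^2\le2(1+x/\ell)\log^2(BV)$. The cases $x\le\ell$ and $x>\ell$ give (2).

**Matching order.** The upper bound in (3) follows from (2), Theorem 4.3, and $D\ge2\varepsilon^2$.

For the lower bound, put $f=p/\bar p-1$ on the support of $\bar p$, and fix $\alpha\in[2\kappa,1]$. We use a two-candidate seed, similar to one round of tournament sampling (Dathathri et al., 2024).

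- With probability $1-\alpha$, the seed reveals a draw from $\bar p$, and $Y$ equals it.
- Otherwise it reveals independent draws $t_1,t_2\sim\bar p$. Then $Y=t_1$ with probability $\frac12+\frac{f(t_1)-f(t_2)}{2\alpha}$, and $Y=t_2$ otherwise.

In the second case $Y$ has law $\bar p(1+f/\alpha)$, so overall it has law $p$. We have $h\le\alpha$. Comparing the choice of candidate with a fair coin gives $a\le\mathbb E(f(t_1)-f(t_2))^2/\alpha\le2\kappa^2/\alpha$.

Take $b=\log B$, $\alpha=\min\{1,\max\{2\kappa,b/(2\ell)\}\}$ and $n=\lfloor b\alpha/(8\kappa^2)\rfloor$. Then $na\le b/2$ and $\min(n,\ell)\,h\le b/2$, so (1) holds. Since $2\varepsilon\le\kappa\le K\varepsilon$, Theorem 4.3 gives the lower bound in (3). ∎

## C Proof of Proposition 5.1

**Solving the program.** For any $\nu$ and $x\ge F$, let $\psi(x)=\min\{a(Z):h(Z)\le x\}$. For $1\le\ell<\infty$, start at $x_0=b/\ell$ and set $x_{j+1}=x_j-\psi(x_j)$ until the first index $J$ with $x_J<F$. We claim that

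$$J\ell\le N(b,\ell)<(J+1)\ell. \tag{6}$$

For the lower bound, use a minimizer for $\psi(x_j)$ throughout the $j$th window of $\ell$ positions, for $0\le j<J$. Constraint (1) holds at multiples of $\ell$, and its left side is affine between them.

For the upper bound, suppose that $J+1$ windows are feasible. Their average prices $(\bar a_j,\bar h_j)$ are prices of seeds, by convexity. They satisfy $\bar h_j\le x_0-\sum_{i<j}\bar a_i$. By induction, $\bar h_j\le x_j$ and $\bar a_j\ge\psi(x_j)$ for $j<J$. Then $\bar h_J\le x_J<F$, a contradiction.

**The binary prices.** The values of $D$ and $C$ are immediate. Given $Z=z$, let $r$ be the probability of the first token, and let $t$ be the difference between its probabilities under the two target rows. Put $g=4r(1-r)$. Then $|t|\le2\min(r,1-r)\le g$. Since $\varphi(x)\le x^2\log2$, we also have $g\log2\le H(Y\mid Z=z)$. Moreover,

$$I(p;Y\mid Z=z)=r\,\varphi\Big(\frac t{2r}\Big)+(1-r)\,\varphi\Big(\frac t{2(1-r)}\Big)\ge g\,\varphi(t/g),$$

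with both sides read as zero if $g=0$. The inequality holds term by term in the power series, by Jensen's inequality, because $1/(2r)$ and $1/(2(1-r))$ have average $1/g$.

The function $g\varphi(t/g)$ is jointly convex and nonincreasing in $g$, and $\mathbb Et=\beta$. So a seed with $h\le x$ has $\beta\le\alpha$ and $a\ge\alpha\varphi(\beta/\alpha)$, where $\alpha=\min\{1,x/\log2\}$. Equality is attained by the seed that reveals a uniform $Y$ with probability $1-\alpha$ and otherwise leaves $Y$ with bias $\pm\beta/\alpha$. Hence

$$F=\beta\log2,\qquad\psi(x)=\alpha\,\varphi(\beta/\alpha).$$

**The limit.** As $\beta\to0$, we have $F\to0$ and $\psi(x)=(1+o(1))D/\alpha$, uniformly for $x$ bounded away from zero. Since $\psi\ge D$, at most $1+x_*/D$ steps of the recursion start below any given $x_*$. Riemann sums therefore give

$$JD\longrightarrow\int_0^{x_0}\min\{1,x/\log2\}\,dx,$$

uniformly for bounded $x_0$. By (6), $ND/b$ is within $D/x_0$ of $JD/x_0$. Substituting $x_0\to\log2/\lambda$ and applying Theorem 4.3 gives the first limit. The second follows from the formula for $N^\circ$. ∎

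## D Limitations

**Scope of safety.** The hindsight penalties concern exact losslessness under all rules of a given hindsight, including rules that keep only the root. They do not apply to a verifier tailored to one known rule. They also assume that each cycle ends by leaving its retained tree.

**Model and computation.** The speed results assume i.i.d. rows and count only target calls. Apart from (2), they are asymptotic in $B$. Seed-then-thin needs $\nu$ to choose its seeds. We report no experiments and claim no wall-clock gain at current budgets.
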